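# Corners Determine How Many Workers Can Run Projected SGD on a Stale Synchronous Parameter Server

Claude

*Autonomous unpublished manuscript*

## Abstract

A Stale Synchronous Parallel (SSP) parameter server accepts only additive writes. To keep the model in a convex set $X$, a worker can project its stale copy and write the difference, but several workers may then repair the same violation. We ask for which sets this is safe. The answer is governed by a geometric quantity $\gamma_P(X)$, which depends only on the corners of $X$ and the number of workers $P$. If $\gamma_P<1$, projected SGD has regret $O(\sqrt{(s+1)P^3T})$ for every staleness $s$ and all large horizons $T$. If $\gamma_P>1$, the price of staleness is at least $\exp(\Omega(s^{1/5}))$, and no fixed damping of the projection prevents this. Boxes, Euclidean balls and spectral-norm balls tolerate any number of workers. On the simplex and the $\ell_1$ ball, two workers can already produce an error floor that does not vanish with the step size. We also show that the read-my-writes guarantee lowers the worst-case price of staleness on high-dimensional boxes from $\Theta(s^3P^3)$ to $\Theta(sP^3)$.

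## 1 Introduction

Many large ML models have constrained parameters: mixture weights lie in a simplex, sparse regressors in an $\ell_1$ ball, and low-rank predictors in a nuclear-norm ball. Distributed methods commonly enforce such constraints in one of two ways: (1) a central machine projects after each delayed gradient [2, 3], or (2) the shared memory holds an unconstrained gradient sum, which each reader maps to a feasible model [4]. The first needs a server that can project, and the second changes what the server stores.

The SSP parameter server of Ho *et al.* [1] suggests a third way. Its interface is meant for direct conversion of single-machine programs, and its only write operation is an increment. The direct conversion of projected SGD reads the model, takes a gradient step, projects, and increments by the difference. The analysis in [1] does not cover this program. Its convergence theorem assumes a domain of bounded diameter, but the supporting lemma takes the domain to be all of $\mathbb R^n$.

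Projection is harder to analyze than a gradient step. Reducing the step size weakens every stale gradient. A projection, however, repairs the whole violation that a worker sees, whatever the step size. If $P$ workers see the same violation, it is repaired $P$ times, and the overshoot may create a larger violation elsewhere. *Which constraint sets can an SSP server enforce in this way?*

We answer this for every convex body, apart from at most one borderline value of $P$. We show that (1) each body has a critical number of workers, possibly infinite, below which the price of staleness is linear in $s$ and above which it is superpolynomial; (2) this number is infinite exactly when no two normals at a common boundary point have negative inner product; and (3) read-my-writes is the reason that the threshold does not depend on $s$. Our positive results need no separability, no sparsity and no delay-dependent damping of the projection.

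## 2 Projection in the SSP Model of Computation

Let $X\subset\mathbb R^d$ be compact and convex with nonempty interior, and let $\frac12\|x-x'\|^2\le F^2$ on $X$. A set such as the simplex is regarded as a body in its affine hull. Write $\Pi_X$ for Euclidean projection, $a_+=\max(a,0)$ and $a_-=\max(-a,0)$.

There are $P\ge2$ workers. An *execution* is a sequence of updates $i=1,\dots,T$, with $T/P$ from each worker. Update $i$ has an owner $p(i)$, a clock $c(i)$ equal to the number of earlier updates by that owner, and a visible set $V_i\subseteq\{1,\dots,i-1\}$. For staleness $s$, the SSP condition of [1] reads:

- **Old updates are visible.** $V_i$ contains every worker's updates with clock at most $c(i)-s-1$.
- **The window is bounded.** $V_i$ contains no update with clock above $c(i)+s-1$.
- **Read-my-writes.** $V_i$ contains all earlier updates of $p(i)$.

Update $i$ uses a convex $L$-Lipschitz component $f_i:\mathbb R^d\to\mathbb R$. Given $x_0\in X$ and a constant step size $\eta$, its owner computes

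$$\tilde x_i=x_0+\sum_{j\in V_i}u_j,\qquad g_i\in\partial f_i(\tilde x_i),\qquad z_i=\Pi_X(\tilde x_i-\eta g_i),$$

and writes

$$u_i=-\eta g_i+n_i,\qquad n_i=\lambda\,(z_i-\tilde x_i+\eta g_i). \tag{1}$$

We call $\tilde x_i$ the *view* and $n_i$ the *correction*. For $\lambda=1$ we have $u_i=z_i-\tilde x_i$, the program described above. We allow any damping $\lambda\in(0,1]$, since dividing each correction by $P$ is a natural attempt at a remedy.

### 2.1 An example: A Corner of a Polygon

The following informal picture motivates the analysis. Consider a corner of angle $\varphi$, and a point that violates one side by one unit. If all workers correct it, the state moves $P$ units along that side's inward normal. When $\varphi\ge90^\circ$, this motion does not approach the other side. When $\varphi<90^\circ$, it advances $P\cos\varphi$ units toward the other side, where the process can repeat.

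One therefore expects a threshold at $P\cos\varphi=1$. Staleness does not appear in it, because a worker that sees its own correction does not repeat it. Damping does not appear either, because a worker completes a damped correction over several clocks.

## 3 The Corner Index

For $x\in X$, let $C_x$ be the closed tangent cone. Its dual

$$C_x^*=\{n:\langle n,z-x\rangle\ge0\text{ for all }z\in X\}$$

is the cone of *inward normals*. Note that $n_i\in C^*_{z_i}$.

A *family* $A$ is a finite list of vectors $n_i$, each with an owner $p(i)\in\{1,\dots,P\}$. Let $N(A)$ be their sum, $N_p(A)$ the sum of those owned by $p$, and $M(A)=\sum_i\|n_i\|$. Define

$$S(A)=\sum_p\|N_p(A)\|^2,\qquad W(A)=\sum_{(i,j):\,p(i)\ne p(j)}\langle n_i,n_j\rangle_- ,$$

where pairs are ordered. Thus $S$ measures what workers must see of their own corrections, and $W$ measures the conflict that a scheduler can arrange between different workers.

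**Definition (Corner index):** $\gamma_P(X)$ is the supremum of $W(A)/S(A)$ over $x\in X$ and families $A$ in $C_x^*$ with $M(A)>0$.

We also let $\varepsilon(X)$ be the maximum of $\langle m,m'\rangle_-$ over unit inward normals $m,m'$ at a common point. It is attained, by compactness.

Since $X$ is bounded and contains a ball, there is $b\in(0,1]$ such that every $C_x$ contains a ball of radius $b$ around some unit vector $w$. Hence every family in $C_x^*$ satisfies

$$\langle N(A),w\rangle\ge bM(A),\qquad S(A)\ge b^2M(A)^2/P. \tag{2}$$

In particular, $\gamma_P<\infty$ and $\varepsilon<1$.

**Proposition 1:**

(a) $\gamma_P\ge(P-1)\varepsilon/(1-\varepsilon)$, and $\gamma_P=0$ if $\varepsilon=0$.

(b) If $\varepsilon>0$, then $\gamma_P$ is strictly increasing in $P$.

(c) Suppose $C_x^*$ is generated by linearly independent unit vectors with Gram matrix $I-Q$, where $Q$ is entrywise nonnegative with spectral radius $\rho$. Then the supremum of $W/S$ at $x$ is $(P-1)\rho/(1-\rho)$.

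**Proof:** (a) Giving every worker both vectors of an extremal pair yields the lower bound. If $\varepsilon=0$, then $W$ always vanishes.

(b) Choose a worker $p$ for which the pairs with $p(i)=p$ contribute at least $W/P$. Give a new worker a copy of its vectors, scaled by $1/P$. This multiplies $W$ by at least $1+2/P^2$ and $S$ by at most $1+1/P^2$.

(c) Splitting members into multiples of the generators preserves $S$ and cannot decrease $W$. If worker $p$ then has coefficient vector $a_p$, we obtain

$$W=\sum_{p\ne q}a_p^\top Qa_q\le(P-1)\rho\sum_p\|a_p\|^2,\qquad S\ge(1-\rho)\sum_p\|a_p\|^2.$$

Equality holds when all $a_p$ equal a Perron vector of $Q$. $\square$

## 4 Theoretical Analysis of Projected SGD under SSP

As in [1], we evaluate the components at the workers' views. The regret is

$$R_T=\sum_{i=1}^Tf_i(\tilde x_i)-\min_{x\in X}\sum_{i=1}^Tf_i(x).$$

Define the *error floor* and the *price of staleness* by

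$$\ell_s(\eta)=\limsup_{T\to\infty}\,\sup\frac{R_T}{T},\qquad \kappa_s=\limsup_{\eta\to0}\frac{\ell_s(\eta)}{\eta L^2}.$$

The supremum ranges over initial points, components and executions. A bound $R_T\le F^2/\eta+\kappa\eta L^2T$ gives regret $2FL\sqrt{\kappa T}$ after tuning $\eta$, so the unconstrained rate of [1] corresponds to $\kappa=O((s+1)P)$.

Corrections are normals at different points, whereas $\gamma_P$ compares normals at one point. Our first lemma closes this gap.

**Lemma 1:** For every $\gamma\in(\gamma_P,1)$ there is $\delta>0$ such that $W(A)\le\gamma S(A)$ whenever the members of $A$ are inward normals at points of $X$ within $\delta$ of one another.

**Proof:** Put $\zeta=(\gamma-\gamma_P)b^2/(4P)$. The set of pairs (point, unit inward normal) is compact. Hence each $x\in X$ has a neighborhood in which every unit inward normal is within $\zeta$ of a unit vector of $C_x^*$. Given a family from that neighborhood, move its members to these nearby directions, keeping their lengths. This changes each of $W$ and $S$ by at most $2\zeta M^2$. By (2), the original family satisfies

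$$\gamma S-W\ge(\gamma-\gamma_P)b^2M^2/P-4\zeta M^2=0.$$

Take $\delta$ smaller than a Lebesgue number of this cover of $X$. $\square$

**Theorem 1 (Below the threshold):** Suppose $\gamma_P(X)<1$. There is a constant $K$, depending only on $\gamma_P(X)$ and $\lambda$, with the following property. For every $s\ge0$ there is $\eta_0=\eta_0(X,P,s,L,\lambda)>0$ such that every execution with $\eta\le\eta_0$ satisfies

$$R_T\le\frac{F^2}{\eta}+K(s+1)P^3\,\eta L^2\big(T+(s+1)P\big).$$

Moreover, every view is within $K(s+1)P^{3/2}\eta L$ of $X$.

Thus $\kappa_s\le K(s+1)P^3$, and tuning $\eta$ gives regret $O(FL\sqrt{(s+1)P^3T})$ for large $T$. By the last assertion, the same rate holds at the feasible points $\Pi_X(\tilde x_i)$. The proof is in Appendix A.

Our lower bounds use short episodes in which corrections throw the state far from a corner. Gradient steps then need a long time to bring it back. A *burst* at $x^*\in X$ is a finite initial part of an execution with linear components, run with $X$ replaced by $C=C_{x^*}$ and with $x_0=0$, $\eta=L=1$. We require that the workers' final update counts differ by at most $s$. A burst has a length $\tau$, a final state $y=\sum_iu_i$, a *reach* $Y=\|\Pi_Cy\|$, and a *credit* $\chi=-\sum_i\langle g_i,\tilde x_i\rangle$.

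**Lemma 2:** Let $s\ge1$. Every burst with $Y^2/2>\chi$ gives

$$\kappa_s\ \ge\ \frac{Y^2/2-\chi}{Y+\tau+sP+\lambda^{-1}\log(1+\|y\|)+3}. \tag{3}$$

If $X$ is a polytope, there is $r_0=r_0(X,x^*)>0$ such that the right side also bounds $\ell_s(\eta)/(\eta L^2)$ from below whenever $y$ and all points $\tilde x_i-g_i$ of the burst have norm at most $r_0/(\eta L)$.

**Proof:** Start at $x^*$. Measure positions from $x^*$ in units of $\eta L$, and regret against $x^*$ in units of $\eta L^2$. The feasible set becomes $X_\eta=(X-x^*)/(\eta L)$. As $\eta\downarrow0$, these sets increase and their union is dense in $C$. Their projections are 1-Lipschitz and converge pointwise to $\Pi_C$. Running the burst's gradients and visible sets on $X_\eta$ therefore gives regret tending to $-\chi$, and a final state tending to $y$ whose projection has norm $Y_\eta\to Y$.

Now continue serially: a worker with the lowest clock goes next and sees everything. This obeys the SSP condition.

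1. Use zero components until the state is within distance 1 of $X_\eta$. Each step multiplies the distance by $1-\lambda$ and preserves the projection. For small $\eta$, at most $1+\lambda^{-1}\log(1+\|y\|)$ steps are needed.
2. Use one linear component with gradient $\tilde x-\Pi_{X_\eta}\tilde x$. This lands on the projection and has nonnegative regret.
3. Use the components $x\mapsto\min(1,\|\tilde x\|)\,\|x\|$. The state moves straight to 0 in $\lceil Y_\eta\rceil$ steps, with regret at least $Y_\eta^2/2$.
4. Equalize the clocks with at most $sP$ zero components.

The updates now sum to zero, so we may make them all visible and repeat the cycle. This proves (3).

For a polytope, $X_\eta$ and $C$ agree on a ball of radius $r_0/(\eta L)$. Since $\|\Pi_Cv\|\le\|v\|$, their projections agree on that ball, and no limit is needed. $\square$

**Theorem 2 (Above the threshold):** If $\gamma_P(X)>1$, there is $a=a(X,P,\lambda)>0$ such that $\kappa_s\ge\exp(as^{1/5})$ for all sufficiently large $s$.

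When a single pair of normals witnesses the instability, a fixed staleness already destroys the guarantee.

**Theorem 3 (Sharp corners):** If $P\varepsilon(X)>1$, there is $s_0$ such that $\kappa_s=\infty$ for all $s\ge s_0$. If $X$ is also a polytope, then $\liminf_{\eta\to0}\ell_s(\eta)>0$ for these $s$. When $\lambda=1$ and $P\ge4/\varepsilon^2$, one can take $s_0=1$.

These are proved in Appendices B and C. Together with Theorem 1 and Proposition 1, they give the classification.

**Corollary (Critical number of workers):** If $\varepsilon(X)=0$, then $\kappa_s=O(s)$ for every $P$. Otherwise, let $P^*\le\lceil1/\varepsilon\rceil$ be the least $P\ge2$ with $\gamma_P\ge1$. Then $\kappa_s=O(s)$ for $2\le P<P^*$. It is superpolynomial or infinite for $P>P^*$, and also for $P=P^*$ unless $\gamma_{P^*}=1$. The number $P^*$ does not depend on $\lambda$.

Our last theorem, proved in Appendix D, shows that the factor $sP^3$ in Theorem 1 is tight and isolates the role of read-my-writes.

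**Theorem 4 (The value of read-my-writes):** Let $\lambda=1$, $s\ge1$ and $P\ge3$. Let $\kappa'_s$ be the price of staleness when read-my-writes is not required.

(a) If $\varepsilon(X)=0$, then $\kappa_s=O(sP^3)$ and $\kappa_s'=O(s^3P^3)$, with universal constants.

(b) On $[0,1]^d$, these orders are attained when $d\ge P^2$ and $d\ge(sP)^2$, respectively.

(c) If $\varepsilon(X)>0$, then $\kappa'_s=\infty$ whenever $sP\ge4/\varepsilon^2$.

## 5 Consequences for Common Constraints

**Sets that tolerate any number of workers.** Smooth bodies and boxes have $\varepsilon=0$. So does the spectral-norm ball. Its normals at a given point have the form $-UHV^\top$ with $H\succeq0$ and fixed orthonormal frames $U,V$, and positive semidefinite matrices have nonnegative inner products. The property is preserved by Cartesian products, so it also covers dictionaries whose columns lie in Euclidean balls.

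**Polygons.** If the smallest angle is $\varphi<90^\circ$, then $\varepsilon=\cos\varphi$, and Proposition 1(c) gives $\gamma_P=(P-1)\cos\varphi/(1-\cos\varphi)$. Theorems 1 and 3 confirm the threshold $P\cos\varphi=1$. For example, a smallest angle of $85^\circ$ is safe for 11 workers at every staleness, while 12 workers can produce a nonvanishing error floor.

**The simplex.** With $d$ vertices, the unit facet normals have inner products $-1/(d-1)$, and Proposition 1(c) gives $\gamma_P=(P-1)(d-2)$. Comparing one facet normal at a vertex with the sum of the others there gives $\varepsilon^2\ge(d-2)/(2d-2)$. For $d\ge4$, Theorem 3 therefore applies to two workers. Without damping, it applies to twelve workers at staleness 1.

**The $\ell_1$ and nuclear-norm balls.** At the vertex $-e_1$ of the $\ell_1$ ball, the inward normals $(1,1,\dots,1)$ and $(1,-1,\dots,-1)$ give $\varepsilon\ge1-2/d$. Diagonal matrices give the same bound for the nuclear-norm ball of $d\times d$ matrices. For $d\ge5$, Theorem 3 again applies to two workers, and to twelve undamped workers at staleness 1.

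## 6 Related Work and Discussion

The closest earlier algorithm is ProxASAGA [5], which also adds proximal differences computed from stale reads. Its guarantee, for smooth strongly convex losses, requires delay at most $1/(10\sqrt\Delta)$, where $\Delta$ measures sparsity. A nonseparable constraint has $\Delta=1$, so no delay is allowed. ARock [6] and the inertial iteration of Heaton and Censor [7] handle general nonexpansive operators by reducing the relaxation as the delay grows; in [7] it must be below $1/(2\tau+1)$ for delay $\tau$. Theorem 1 permits undamped projections at any bounded delay, and Theorem 2 shows where this stops. The conflict between adding and averaging local updates also arises in synchronous primal-dual methods [8].

Joulani *et al.* [4] extend lock-free optimization from boxes to general convex sets by dual averaging. Our lower bounds concern update (1), and do not apply to their method or to central projection [2, 3]. They identify the sets on which (1) should be replaced by such a method.

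Several of our tools have earlier sources. Obtuse cones appear in Goffin's analysis of the relaxation method [9]. Conditions that keep boundary corrections from sustaining one another are central to reflected Brownian motion, notably the spectral condition of Harrison and Reiman [10] and the completely-$\mathcal S$ condition [11]. The corner index plays a similar role for workers with different views. Extremal pairs in cones were studied by Iusem and Seeger [12]. Appendix A uses Widman's hole-filling argument [13] and a regret expansion in the manner of [1, 2], and Appendix B uses standard greedy vector rounding.

Our results are worst-case over components and executions, and do not predict how often a real cluster meets a bad schedule. Theorem 2 and the general case of Theorem 3 use the freedom in the SSP condition to hide previously seen in-window updates. The case $s_0=1$ uses only bulk synchronous rounds and serial steps. Hence, for $\lambda=1$, the characterization of sets that tolerate every $P$ also holds when all reads are server snapshots. We leave open the borderline case $\gamma_P=1$, and whether $\gamma_P>1$ always forces $\kappa_s=\infty$ at some finite $s$.

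# Appendix

## A Proof of Theorem 1

Put $\gamma=(1+\gamma_P)/2$, $\beta=(1-\gamma^2)^{-1/2}$ and $\nu(A)=\sqrt{S(A)}$. Note that $\|N(A)\|\le\sqrt P\,\nu(A)$. Constants $K_1,K_2,K_3$ depend only on $\gamma$ and $\lambda$.

Call a list of vectors *tame* if $W\le\gamma S$ for every family of nonnegative multiples of its members, with any repetitions and any owners. By Lemma 1, normals at points within $\delta$ of one another form a tame list.

**Lemma 3:** Let $A,B$ be families drawn from one tame list. Then:

(a) $\sum_{i\in A,j\in B}\langle n_i,n_j\rangle_-\le\gamma\|N(A)\|\,\|N(B)\|$.

(b) $\|N(A')\|\le\beta\|N(A)\|$ for every $A'\subseteq A$.

(c) $\sum_{i\in A,j\in B}\langle n_i,n_j\rangle_-\le3\nu(A)\nu(B)$.

(d) If the families $A_k$ partition $A$, then $\sum_kS(A_k)\le4\beta^2S(A)$.

**Proof:** (a) Give $tA$ to worker 1 and $t^{-1}B$ to worker 2. Twice the left side is at most $\gamma(t^2\|N(A)\|^2+t^{-2}\|N(B)\|^2)$. Take the infimum over $t>0$.

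(b) Let $a=\|N(A')\|$ and $a'=\|N(A\setminus A')\|$. By (a), $\|N(A)\|^2\ge a^2+a'^2-2\gamma aa'\ge(1-\gamma^2)a^2$.

(c) Pairs with equal owners contribute at most $\nu(A)\nu(B)$, by (a) and Cauchy–Schwarz. For the other pairs, apply tameness to the concatenation of $tA$ and $t^{-1}B$ with the original owners. Twice their contribution is at most $(t\nu(A)+t^{-1}\nu(B))^2$, whose infimum is $4\nu(A)\nu(B)$.

(d) By (b), $\|\sum_k\pm N_p(A_k)\|\le2\beta\|N_p(A)\|$ for all signs. Square, average over the signs, and sum over $p$. $\square$

Let block $B_k$ consist of the updates with clocks $k(s+1),\dots,k(s+1)+s$. Blocks with negative index are empty. A block has at most $h=(s+1)P$ updates. An update in $B_k$ sees all blocks up to $k-2$, and nothing from block $k+2$ onward. We identify a set of updates with its family of corrections.

Since $\tilde x_i+u_i=z_i-(\lambda^{-1}-1)n_i$ and $n_i\in C^*_{z_i}$, we have

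$$\langle n_i,\tilde x_i+u_i-z\rangle\le0\qquad\text{for all }z\in X. \tag{4}$$

**Lemma 4:** Put $G=\eta Lh\sqrt P$. For sufficiently small $\eta$, any two consecutive blocks form a tame list, and $\nu(B_k)\le K_2G$ for all $k$.

**Proof:** We will choose a positive integer $\Lambda$ depending only on $\gamma,\lambda$, and set $K_2^2=32\Lambda^3$. Truncate the execution, and its blocks, after $t$ updates. We prove by induction on $t$ that any $8\Lambda+6$ consecutive blocks are tame and that $\nu(B_k)\le K_2G$ for all $k$. The case $t=0$ is trivial.

*Tameness.* Two views in $8\Lambda+6$ consecutive blocks differ by at most two subset sums from each of $8\Lambda+8$ blocks. These sums involve only the first $t-1$ updates. By the induction hypothesis and Lemma 3(b), each has norm at most $\eta Lh+\beta\sqrt PK_2G$. Also, $\|z_i-z_j\|\le\|\tilde x_i-\tilde x_j\|+2\eta L$. The points $z_i$ in these blocks are therefore within $\delta$ of one another once $\eta\le\eta_0$, where $\eta_0$ does not depend on $t$ or on the execution.

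*An inequality for intervals.* Fix $k$ and $0\le r\le4\Lambda$. Let $I$ be the union of blocks $k-r,\dots,k+r$, let $J$ be the union of blocks $k-r-4,\dots,k+r+1$, and put $\partial=J\setminus I$. The list $J$ is tame. We claim that

$$\tfrac12(1-\gamma)\,\nu(I)\le(3+\beta/\lambda)\,\nu(\partial)+(2r+6)\beta G. \tag{5}$$

We may assume $\nu(I)>0$. If $k-r\ge3$, choose for each worker $p$ one of its updates $j_p$ in block $k-r-3$, and put $y_p=\tilde x_{j_p}+u_{j_p}$ and $v_p=n_{j_p}$. Otherwise put $y_p=x_0$ and $v_p=0$. In both cases $y_p+(\lambda^{-1}-1)v_p\in X$, and $\|v_p\|\le\beta\|N_p(\partial)\|$ by Lemma 3(b).

For $i\in I$ owned by $p$, the vector $\tilde x_i+u_i-y_p$ is the sum of $u_j$ over a subset of $\{j\in J:j\le i\}$. By read-my-writes, this subset contains every $j\le i$ in $I$ that is owned by $p$. Apply (4) with $z=y_p+(\lambda^{-1}-1)v_p$, and sum over $i\in I$.

Pairs of corrections within $I$ with equal owners contribute $\frac12S(I)+\frac12\sum_{i\in I}\|n_i\|^2$. Each unordered pair with different owners occurs at most once. Hence

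$$\frac{S(I)-W(I)}2\le\sum_{i\in I,\,j\in\partial}\langle n_i,n_j\rangle_-+\frac1\lambda\sum_p\|N_p(I)\|\,\|v_p\|+\eta\sum_{j\in J}\sum_{i\in I}\langle n_i,g_j\rangle_+ .$$

The first two terms total at most $(3+\beta/\lambda)\nu(I)\nu(\partial)$, by Lemma 3(c) and Cauchy–Schwarz. In the third, each inner sum is the inner product of $g_j$ with a subset sum of $I$, so it is at most $L\beta\sqrt P\,\nu(I)$. Since $|J|\le(2r+6)h$ and $W(I)\le\gamma S(I)$, dividing by $\nu(I)$ gives (5).

*Iteration.* Put $E_r=\sum_{|j-k|\le r}S(B_j)$. Lemma 3(d) gives $E_r\le4\beta^2S(I)$. Since $\partial$ consists of five blocks, $S(\partial)\le5(E_{r+4}-E_r)$. Squaring (5) therefore yields

$$E_r\le K_1\big(E_{r+4}-E_r+(r+3)^2G^2\big),$$

where $K_1$ does not depend on $\Lambda$. With $q=K_1/(1+K_1)<1$, this says $E_r\le q\,(E_{r+4}+(r+3)^2G^2)$. Iterating over $r=0,4,\dots,4\Lambda-4$ gives

$$S(B_k)\le q^\Lambda(8\Lambda+1)\max_jS(B_j)+16\Lambda^3G^2.$$

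Choose $\Lambda$ with $q^\Lambda(8\Lambda+1)\le\frac12$. Maximizing over $k$ gives $\max_kS(B_k)\le32\Lambda^3G^2$, which completes the induction. $\square$

**Completing the proof of Theorem 1:** The distance bound follows from

$$\operatorname{dist}(\tilde x_i,X)\le\eta L+\|n_i\|/\lambda\le\eta L+\beta K_2G/\lambda .$$

For the regret, let $x^*\in X$ minimize $\sum_if_i$. Substituting $n_i=u_i+\eta g_i$ in (4) gives

$$\eta\langle g_i,\tilde x_i-x^*\rangle\le\eta L\|u_i\|-\langle u_i,\tilde x_i+u_i-x^*\rangle.$$

Put $x_T=x_0+\sum_iu_i$ and $H=\sum_i\sum_{j<i,\,j\notin V_i}\langle u_i,u_j\rangle$. Expanding the square shows that

$$\sum_i\langle u_i,\tilde x_i+u_i-x^*\rangle=\tfrac12\|x_T-x^*\|^2-\tfrac12\|x_0-x^*\|^2+\tfrac12\sum_i\|u_i\|^2-H.$$

By convexity and $\eta L\|u\|-\frac12\|u\|^2\le\frac12\eta^2L^2$, we conclude that

$$\eta R_T\le F^2+\tfrac12\eta^2L^2T+H. \tag{6}$$

Every pair in $H$ lies in equal or adjacent blocks $B,B'$. By Lemma 4, $\|N(B)\|$ and $\|N(B')\|$ are at most $U=K_2\eta LhP$. Expand $u=n-\eta g$, and bound each inner product by its positive part.

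- The correction–correction terms total at most $\langle N(B),N(B')\rangle+\sum_{i\in B,j\in B'}\langle n_i,n_j\rangle_-\le2U^2$, by Lemma 3(a).
- The mixed terms total at most $2\eta Lh\beta U$, by Lemma 3(b).
- The gradient–gradient terms total at most $(\eta Lh)^2$.

There are at most $3(T/h+1)$ ordered pairs of such blocks. Hence $H\le K_3\eta^2L^2hP^2(T+h)$, and (6) proves the theorem. $\square$

## B Proof of Theorem 2

We construct a burst of length at most $s$ and reach $\exp(\Omega(s^{1/5}))$. In so short a burst, the first two SSP conditions are vacuous. A worker may therefore see any subset of the other workers' earlier updates.

For a family $A$ and $\theta>0$, define

$$\Phi_\theta(A)=\theta W(A)-S(A),\qquad D_p(v)=\theta\sum_{j:\,p(j)\ne p}\langle v,n_j\rangle_--\langle v,N_p(A)\rangle.$$

Direct expansion gives

$$\Phi_\theta(A)=\sum_iD_{p(i)}(n_i),\qquad \Phi_\theta(A')-\Phi_\theta(A)=2D_p(n)-\|n\|^2, \tag{7}$$

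where $A'$ is $A$ with one more member $n$, owned by $p$.

**The seed.** Since $\gamma_P>1$, there are $x^*\in X$, a family $A_0$ in the dual $C^*$ of $C=C_{x^*}$, and $\theta_0<1$ with $\Phi_{\theta_0}(A_0)>0$. Give each worker in turn the extra member $n=\Pi_CN_p-N_p\in C^*$. Since $\langle n,N_p\rangle=-\|n\|^2$, (7) shows that $\Phi_{\theta_0}$ does not decrease. We may thus assume $N_p(A_0)\in C$ for all $p$.

Rescale so that $M(A_0)=b$. Let $\xi\le\frac12$ be any positive number with $\Phi_{\theta_0}(A_0)\ge2\xi b^2$. Split the members into $O(\xi^{-2})$ parallel pieces of length at most $\xi^2b$. This changes neither $W$ nor $S$.

The workers write $A_0$ by gradient steps as follows. Workers 1 and 2 each write $w$ and then $-w$, seeing only their own updates. Each piece is then written by its owner, who sees its own updates and one other worker's $w$. These later steps stay in the ball of radius $b$ around $w$, so no correction occurs. The credit is at most 10.

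From now on, all components are zero and nobody sees another worker's $\pm w$. Each new correction is appended to the family.

**Admissible views.** Suppose that $\theta\le1$ and that all members have length at most $\xi^2M$. Order the members by time of writing. Call a set $V$ of members not owned by $p$ *admissible* if there are weights $a_j\in[0,\theta]$ with

$$\Big\|\sum_{j\le k,\ p(j)\ne p}(\mathbf 1_V(j)-a_j)\,n_j\Big\|\le\xi M\qquad\text{for every }k.$$

Its view is $y=N_p(A)+N(V)$. We use three facts.

1. Initial segments of admissible sets are admissible, by truncating the weights. Admissibility persists when members are appended or $\theta$ increases.
2. Every choice of weights has an admissible set. Choose the values $\mathbf 1_V(j)$ in order, so that each new term has nonpositive inner product with the current sum. Every partial sum then has squared norm at most $\sum_j\|n_j\|^2\le\xi^2M^2$.
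3. An admissible view satisfies $-\langle v,y\rangle\le D_p(v)+\xi M\|v\|$ for all $v$, because $-a_j\langle v,n_j\rangle\le\theta\langle v,n_j\rangle_-$.

**The growth step.** We maintain three invariants:

- $\Phi_\theta\ge2\xi M^2$.
- Every member has length at most $\xi^2M$.
- Each worker has a stored admissible view within $(\xi^2+\xi^4)M$ of $C$.

They hold initially, with $\theta=\theta_0$ and empty sets $V$.

By (7), some member, with owner $p$ and unit direction $m$, has $D_p(m)\ge2\xi M$. Apply fact 2 with $a_j=\theta$ when $\langle m,n_j\rangle<0$, and $a_j=0$ otherwise. The resulting view has $-\langle m,y\rangle\ge\xi M$. Since $m\in C^*$, its distance from $C$ is at least $\xi M$.

Walk from $p$'s stored set to this new set: delete members from the end until the set is empty, then insert the new members in order. Every intermediate set is admissible, and each move shifts the view by at most $\xi^2M$. The first view $y$ on this walk at distance at least $\xi^4M$ from $C$ is therefore at distance at most $(\xi^2+\xi^4)M$.

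Let $p$ read this view and write $n=\lambda(\Pi_Cy-y)\in C^*$. With $M'=M+\|n\|$, we have

$$\lambda\xi^4M\le\|n\|\le(\xi^2+\xi^4)M,\qquad\text{and hence}\qquad\|n\|\le\xi^2M'.$$

Store $y+n$ as $p$'s view. This preserves the last two invariants.

For the first, note that $-\langle n,y\rangle=\|n\|^2/\lambda\ge\|n\|^2$. By fact 3 and (7), $\Phi_\theta$ decreases by at most $2\xi M\|n\|\le\xi(M'^2-M^2)$. Thus

$$\Phi_\theta(A')\ge2\xi M'^2-3\xi(M'^2-M^2)>0.$$

In particular, $W(A')\ge S(A')\ge b^2M'^2/P$. Now increase $\theta$ by $(6P\xi/b^2)\log(M'/M)$. This raises $\Phi_\theta(A')$ by at least

$$6\xi M'^2\log(M'/M)\ge3\xi(M'^2-M^2),$$

which restores the first invariant.

**Conclusion.** Throughout the process, $\theta=\theta_0+(6P\xi/b^2)\log(M/b)$. Stop when $\theta$ first exceeds 1. At that point $\log(M/b)=\Theta(1/\xi)$. Each step raises $\log M$ by at least $\lambda\xi^4/2$, so the whole burst has length $O(\xi^{-5})$. Taking $\xi$ to be a suitable constant multiple of $s^{-1/5}$ makes the length at most $s$.

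The final state is $y=N(A)$. Since $\Pi_Cy-y\in C^*$, (2) gives

$$M\ge\|y\|\ge Y\ge\langle\Pi_Cy,w\rangle\ge\langle y,w\rangle\ge bM. \tag{8}$$

Hence $Y=\exp(\Theta(s^{1/5}))$, and Lemma 2 gives $\kappa_s\ge Y/4$ for large $s$. $\square$

## C Proof of Theorem 3

Choose $x^*$, with tangent cone $C$, and unit vectors $m_0,m_1\in C^*$ with $\langle m_0,m_1\rangle=-\varepsilon$. Write $m_c=m_{c\bmod2}$.

The vector $m_c$ minimizes $\langle m_{c-1},m\rangle/\|m\|$ over $C^*\setminus\{0\}$. Differentiating along $m_c+tm$ at $t=0$ gives $\langle m_{c-1}+\varepsilon m_c,m\rangle\ge0$ for every $m\in C^*$. Thus $m_{c-1}+\varepsilon m_c$ lies in $C$. It is also orthogonal to $m_c$, so

$$\Pi_C(\alpha m_{c-1}+\alpha'm_c)=\alpha(m_{c-1}+\varepsilon m_c)\qquad\text{if }\alpha\ge0,\ \alpha'\le\varepsilon\alpha. \tag{9}$$

Since $P\varepsilon>1$, we can choose $\mu>1$ and integers $k\ge0$, $r\ge1$ such that

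$$\omega\big(\varepsilon P-(P-1)\mu^{-2k-1}\big)\ge\mu,\qquad\text{where }\omega=1-(1-\lambda)^r. \tag{10}$$

If $\lambda=1$ and $P\ge4/\varepsilon^2$, take $k=0$, $r=1$ and $\mu=\sqrt P$. Put $s_0=(2k+1)r$.

**The burst.** Phase 0 consists of two bulk synchronous clocks. Every worker first writes $w/P$. From the view $w$, it then writes $-w/P+(b/2)m_0$. These are gradient steps that end in $C$, and their credit is at most $P$. Put $\alpha_0=b/2$, and $\alpha_c=0$ for $c<0$.

Each phase $c\ge1$ consists of $r$ clocks with zero components. A worker sees its own updates, and the other workers' updates from all earlier phases except $c-2,c-4,\dots,c-2k$. This is legal for $s\ge s_0$.

We show by induction that every worker writes a total of $(\alpha_c-\alpha_{c-2})m_c$ in phase $c$, where

$$\mu\alpha_{c-1}\le\alpha_c\le P\alpha_{c-1}\qquad(c\ge1).$$

At the start of phase $c$, each worker's view is

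$$P\alpha_{c-1}m_{c-1}+\big(\alpha_{c-2}+(P-1)\alpha_{c-2k-2}\big)m_c .$$

Put $t_c=\varepsilon P\alpha_{c-1}-(P-1)\alpha_{c-2k-2}$. The induction hypothesis and (10) give $\omega t_c\ge\mu\alpha_{c-1}$, so $t_c\ge\alpha_{c-2}$. By (9), the full correction is $(t_c-\alpha_{c-2})m_c$, and $r$ damped steps write a fraction $\omega$ of it. Hence $\alpha_c=(1-\omega)\alpha_{c-2}+\omega t_c$, which lies in the claimed range.

**Conclusion.** After phase $c$, the state is $y=P(\alpha_cm_c+\alpha_{c-1}m_{c-1})$. As in (8), $bP\alpha_c\le Y\le\|y\|\le2P\alpha_c$. The reach grows exponentially in $c$, the length grows linearly, and the credit is fixed. Lemma 2 gives $\kappa_s=\infty$.

For a polytope and small $\eta$, stop at the last $c$ with $2P\alpha_c\le r_0/(\eta L)$. All points of the burst then meet the norm condition of Lemma 2, and $Y\ge br_0/(2P\eta L)$. Therefore

$$\ell_s(\eta)\ge\eta L^2Y/4\ge br_0L/(8P)$$

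for all sufficiently small $\eta$. $\square$

## D Proof of Theorem 4

Lemma 2 holds for $\kappa'_s$ with the same proof, using bursts that need not obey read-my-writes.

**(a)** If $\varepsilon=0$, the corner index vanishes for every number of workers, so Theorem 1 bounds $\kappa_s$ with a universal constant.

Without read-my-writes, relabel the execution. Merge blocks $2k$ and $2k+1$ into a new clock $k$, and assign its $2h$ updates to $2h$ new workers, according to their original owner and clock offset. Each new worker's earlier updates lie at least two blocks back, so they are visible. The relabeled execution satisfies all three SSP conditions with staleness 2, after padding its last clock with zero components. Theorem 1 gives $\kappa'_s=O(h^3)=O(s^3P^3)$.

**(b)** Take $x^*=0$, so that $C$ is the nonnegative orthant. For each coordinate $j=1,\dots,P^2$, run three stages. Every stage sees all earlier stages.

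1. For $s$ bulk synchronous clocks, each worker writes $e_j/P$. Coordinate $j$ rises to $s$, with credit at most $s^2/2$.
2. For $s$ clocks, each worker uses gradient $e_j$ and sees none of the other workers' updates from this stage. Each lowers its own view to 0, so the coordinate becomes $-(P-1)s$. The credit is nonpositive.
3. In one bulk synchronous clock with zero components, every worker corrects this violation. The coordinate becomes $(P-1)^2s$.

This burst has $Y=\|y\|=sP(P-1)^2$, $\tau\le3sP^3$ and $\chi\le s^2P^2/2$. Lemma 2 gives $\kappa_s=\Omega(sP^3)$.

Without read-my-writes, let every update see only earlier stages. Use one clock in stage 1, and $s$ clocks in each of stages 2 and 3. The coordinate takes the values $1$, $1-sP$ and $(sP-1)^2$, and the credit is nonpositive. Using $(sP)^2$ coordinates gives $Y=\|y\|=sP(sP-1)^2$ and $\tau\le3(sP)^3$. Hence $\kappa'_s=\Omega(s^3P^3)$.

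**(c)** Without read-my-writes, $s$ clocks of $P$ workers can reproduce one bulk synchronous clock of $sP$ workers. When $sP\ge4/\varepsilon^2$, the bursts of Appendix C for $sP$ workers, with $k=0$ and $r=1$, are bulk synchronous. Reproducing them and applying Lemma 2 gives $\kappa'_s=\infty$. $\square$
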